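# A Sharp Threshold for Hyper-Sparsity of the Basis Preconditioner on Random Sparse Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

The indefinite preconditioner of Al-Jeiroudi, Gondzio and Hall for interior point methods uses the matrix $B$ formed by the first $m$ linearly independent columns of the constraint matrix, taken in order of their scaling factors. It pays off only if $B$ is much cheaper to factorise than the normal equations. We determine when this happens in a random model. There are $m$ slack columns and about $\alpha m$ random columns with boundedly many generic nonzeros, and the order of the scaling factors is random and independent of the matrix.

There is an explicit threshold $\alpha_*$. Below it, $B$ is triangular apart from a number of rows that is bounded in probability, and even $B^{-1}$ has only $O(m)$ nonzeros on average. Above it, with high probability, every LU factorisation of $B$ has of order $m^2$ nonzeros. The Cholesky factor becomes dense strictly earlier. With three nonzeros per column, the basis saves a factor of order $m$ in storage when $1/6<\alpha<4/(3(2-\sqrt e))\approx3.796$, and only a bounded factor on either side of this interval.

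## 1 Introduction

The subject of this paper is the cost of basis preconditioning in linear programming. Let $A\in\mathbb R^{m\times n}$ be the constraint matrix and $\Theta$ the positive diagonal scaling matrix of an interior point iteration. Al-Jeiroudi, Gondzio and Hall [2] scan the columns of $A$ by decreasing $\theta_j$ and accept each column that is independent of its predecessors. We call the result $B$ the *greedy basis*. With $A=[B,N]$, they apply preconditioned conjugate gradients (PCG) to the matrix $K$ with the preconditioner $P$, where

$$K=\begin{bmatrix}\Theta_B^{-1}&&B^T\\&\Theta_N^{-1}&N^T\\B&N&\end{bmatrix},\qquad P=\begin{bmatrix}&&B^T\\&\Theta_N^{-1}&N^T\\B&N&\end{bmatrix}.$$

The approach assumes that the LU factors of $B$ are far sparser than the Cholesky factor of $A\Theta A^T$. Its implementation also exploits *hyper-sparsity* [10], the tendency of basis solves with sparse right-hand sides to have sparse solutions. Yet the rule that selects $B$ pays no attention to sparsity, and the memory ratios reported in [2, Table 1] range from 2 to 207. We ask when the assumption is true.

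We answer this for random sparse matrices with slack columns, generic values and a random column order. There are explicit densities $\alpha_0<\alpha_*\le\infty$ that separate three regimes, in which the numbers of nonzeros have the following orders in probability.

| Structural columns per row | Best Cholesky factor | Best LU factors of $B$ | Memory ratio |
|---|---|---|---|
| $\alpha<\alpha_0$ | $m$ | $m$ | $1$ |
| $\alpha_0<\alpha<\alpha_*$ | $m^2$ | $m$ | $m$ |
| $\alpha>\alpha_*$ | $m^2$ | $m^2$ | $1$ |

Below $\alpha_*$ we also find the limiting mean number of nonzeros per column of $B^{-1}$. For entries $\pm1$ and exact arithmetic, we show that PCG then computes the primal direction in nearly linear time, however widely the $\theta_j$ are spread.

Earlier theory for this family of preconditioners concerns the spectrum. Monteiro, O'Neal and Tsuchiya [19] bound it independently of $\Theta$. The evidence that the bases have sparse factors is computational [2, 20, 23], as it is for simplex bases [10, 16].

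The closest results on random matrices come from other fields. Cooper, Frieze and Pegden [5] compute the weight of the greedy basis of a random binary matrix. Darling, Levin and Norris [6] determine when singleton elimination in a growing random hypergraph has a jump, and our threshold is their criterion adapted to slack columns. Richardson and Urbanke [21] bring certain random parity-check matrices to nearly triangular form, and Ibrahimi et al. [11] construct sparse null space bases below the core threshold. Braunstein et al. [4] connect the appearance of a core with a jump in the cost of Gaussian elimination, using statistical mechanics and experiment. To our knowledge, the results here on the factors and inverse of the greedy basis are new, including the lower bound for all pivot sequences.

Section 2 defines the model, and Section 3 follows the scan that builds $B$. Section 4 establishes hyper-sparsity below the threshold, and Section 5 deduces the cost of PCG. Section 6 proves the lower bound above the threshold. Section 7 makes the comparison with Cholesky factorisation, and Section 8 concludes.

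## 2 The model and its threshold

Fix $\alpha>0$ and a probability distribution $(p_d)$ on finitely many integers $d\ge2$, and put $g(x)=\sum_dp_dx^d$. Let $A=[A_0,I]$ have $m$ rows. The number of *structural* columns, those of $A_0$, is Poisson with mean $\alpha m$. Independently, each has $d$ nonzeros with probability $p_d$, in a uniformly random set of $d$ rows. A column lies *inside* a row set $X$ if its support is contained in $X$.

Except in Section 5, the nonzeros of $A_0$ are *generic*: they are drawn independently from a continuous distribution. Almost surely, a square submatrix is then nonsingular exactly when its pattern has a perfect matching.

The $\theta_j$ are distinct, and their order is uniformly random and independent of $A$. Their magnitudes are unrestricted. We represent the order by independent uniform *labels* $\tau_a\in[0,1]$ on the columns, with smaller labels for larger $\theta$. Every such pair $(A,\Theta)$ occurs on a central path: take $x_j=\sqrt{\mu\theta_j}$, $s_j=\sqrt{\mu/\theta_j}$, right-hand side $Ax$ and cost vector $s$.

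Throughout, $m\to\infty$. We write whp for "with probability tending to one", and $O_P$ for a bound in probability. A probability is *overwhelming* if it is $1-e^{-\Omega(m)}$. Constants $C$ do not depend on $m$ and may change between occurrences.

Define

$$q(x)=(1-x)g''(x)\left[1-(1-x)\exp\frac{g'(x)}{(1-x)g''(x)}\right],\qquad \alpha_*=\frac1{\sup_{0<x<1}q(x)},\tag{1}$$

with $\alpha_*=\infty$ if $q$ is nowhere positive. Since $q(0+)=0$ and $q(1-)=-\infty$, a positive supremum is attained. It is less than $g''(1)$, so $\alpha_*>\alpha_0:=1/g''(1)$.

To interpret (1), put

$$f_u(x)=1-(1-u)e^{-\alpha ug'(x)}.$$

For $x\in[0,1]$, let $\phi(x)$ be the unique $u\in[0,1]$ with $f_u(x)=x$. The function $\phi$ is analytic on $[0,1]$, with $\phi(0)=0$, $\phi(1)=1$ and $\phi(x)\le x$. Set

$$w(x)=\alpha\phi(x)g''(x),\qquad\beta(x)=(1-x)w(x).$$

Implicit differentiation shows that $\phi'$ has the sign of $1-\beta$. For $0<x<1$ and $t=1/((1-x)g''(x))$, the quantities

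$$\beta(x)-1,\qquad\phi(x)-t/\alpha,\qquad(1-t/\alpha)e^{-tg'(x)}-(1-x),\qquad q(x)-1/\alpha$$

have the same sign. Hence $\max\beta<1$ if $\alpha<\alpha_*$, while $\phi$ decreases somewhere if $\alpha>\alpha_*$.

Let $\xi(u)$ be the least solution of $\phi(x)=u$. This increasing function is continuous if $\alpha<\alpha_*$, and has a jump in $(0,1)$ if $\alpha>\alpha_*$. Call $u\in(0,1)$ *regular* if $\beta(\xi(u))<1$. All but finitely many $u$ are regular, because $\phi$ has finitely many critical points.

## 3 Frozen rows

A row $i$ is *frozen* by a family of columns if the unit vector $e_i$ is in their span. The first lemma is a form of the Dulmage–Mendelsohn decomposition [8].

**Lemma 1** *Let $F$ be the set frozen by a family of generic columns and unit vectors. A further such column is in the span of the family if and only if it lies inside $F$. Every maximal independent subfamily consists of all members not inside $F$ and exactly $|F|$ members inside $F$.*

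**Proof** Let $\mathcal I$ be a maximal independent subfamily, and let $a$ be another column in its span. By Hall's theorem, $a$ and some $\mathcal J\subseteq\mathcal I$ lie inside a set $X$ with $|X|=|\mathcal J|$. Then $\mathcal J$ spans $\mathbb R^X$, so $X\subseteq F$ and $a$ lies inside $F$. Taking for $a$ a new copy of $e_i$, for each $i\in F$, shows that the members of $\mathcal I$ inside $F$ span $\mathbb R^F$. Both claims follow. □

Let $F_u^Z$ be the set frozen by the columns with label at most $u$ together with the *seeds* $e_z$, $z\in Z$. Write $F_u=F_u^\emptyset$ and $T_i=\min\{u:i\in F_u\}$. A column with label $u$ enters $B$ exactly when it is not inside $F_{u-}$.

Fix a perfect matching $i\mapsto a(i)$ from the rows to the columns of $B$. By Lemma 1, it matches $F_u$ with columns that lie inside $F_u$ and have label at most $u$. This has two consequences.

* **(M)** We have $\tau_{a(i)}\le T_i$, and $T_j\le T_i$ for every row $j$ of $a(i)$.
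* **(R)** Delete some structural columns, and let $Z$ contain every row matched to a deleted column. Then the original $F_u$ is contained in the set $F_u^Z$ of the smaller matrix. Indeed, seeds can replace the deleted columns in the matching of $F_u$.

Singleton elimination, or *peeling*, finds a subset $S_u\subseteq F_u$. Start with the empty set. Whenever a column with label at most $u$ has exactly one row outside the set, add that row. The next lemma adapts [6, 7], using the binomial representation of [13].

**Lemma 2** *Fix $u\in(0,1)$ and $\varepsilon>0$. With overwhelming probability $|S_u|\ge(\xi(u)-\varepsilon)m$ and, if $u$ is regular, $|S_u|\le(\xi(u)+\varepsilon)m$.*

**Proof** Process found rows one at a time. A row is found when it is the only unprocessed row of a column with label at most $u$. Initially each row is found with probability $u$, through its slack. At step $k$, each row not yet found is found with probability $1-e^{-\alpha u(\kappa_k-\kappa_{k-1})}$, where

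$$\kappa_k=m\sum_dp_d\binom k{d-1}\Big/\binom md=g'(k/m)+O(1/m).$$

These trials inspect disjoint sets of possible supports, so they are independent. Continuing them formally after the process stops gives $|S_u|=\min\{k:N_k\le k\}$, where $N_k$ is binomial with parameters $m$ and $f_u(k/m)+O(1/m)$.

We have $f_u(x)>x$ for $x<\xi(u)$. If $u$ is regular, then $f_u(x)<x$ just to the right of $\xi(u)$. Hoeffding's inequality and a union bound over $k$ give the claims. □

We compare $F_u$ with $S_u$ by using the fact that exactly $m$ columns are accepted. This is the area argument of Méasson, Montanari and Urbanke [18].

**Lemma 3** *(a) Let $\alpha<\alpha_*$, and fix $v\in[0,1]$ and $\varepsilon>0$. With overwhelming probability, $\big||F_v^Z|/m-\xi(v)\big|\le\varepsilon$ for all $Z$ with $|Z|\le\sqrt m$.*

*(b) Let $\alpha>\alpha_*$. There are $\varepsilon>0$ and finitely many regular values such that, whp, $|F_v\setminus S_v|\ge\varepsilon m$ for at least one of these values $v$.*

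**Proof** Fix $Z$ with $|Z|\le\sqrt m$ and put $x(u)=|F_u^Z|/m$. Regard labels as arrival times. The slack of an unfrozen row has not yet arrived, and it arrives at rate $1/(1-u)$. By Lemma 1, the rank therefore increases at rate $m\psi(u,x(u))+O(1)$, where

$$\psi(u,x)=\alpha(1-g(x))+\frac{1-x}{1-u}.$$

Fix a small $h>0$. On $[0,1-h]$ this rate is $O(m)$. By Bernstein's inequality for counting processes, the increase in rank is within $hm$ of the integrated rate with overwhelming probability. Also with overwhelming probability, at most $2hm$ slacks arrive after time $1-h$, so the rank at that time is at least $(1-2h)m$. Thus, with overwhelming probability,

$$\left|\int_0^{1-h}\psi(u,x(u))\,du-1\right|\le4h.\tag{2}$$

There are $e^{o(m)}$ choices of $Z$, so (2) holds for all of them together.

Next consider $I=\int_0^1\psi(u,\xi(u))\,du$, whose integrand is bounded because $\xi(u)\ge u$. Put

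$$\Psi(u,x)=\alpha u\,[1-g(x)-(1-x)g'(x)]+f_u(x).$$

Then $\partial_x\Psi=\alpha ug''(x)(x-f_u(x))$, and $\partial_u\Psi=\psi$ wherever $f_u(x)=x$. Hence $\Psi(u,\xi(u))$ runs from $0$ to $1$ and has derivative $\psi(u,\xi(u))$ at regular points. At a jump of $\xi$ it drops strictly, since $f_u(x)>x$ at all but finitely many of the skipped points. So $I=1$ in case (a) and $I>1$ in case (b).

For (a) we may assume $0<v<1$. Apply Lemma 2 on a fine grid. By monotonicity and the continuity of $\xi$, with overwhelming probability $x(u)\ge\xi(u)-h^2$ for all $u$. This gives the lower bound.

Suppose that $x(v)>\xi(v)+\varepsilon$. Then $x(u)\ge\xi(u)+\varepsilon/2$ on an interval $[v,v+\delta]\subset(0,1)$, with $\delta$ independent of $h$. On $[0,1-h]$ we have $-C/h\le\partial_x\psi\le-1$, with $C$ independent of $h$. For small $h$, the integral in (2) is therefore at most $1+Ch-\delta\varepsilon/2$, a contradiction.

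For (b), take $Z=\emptyset$ and choose $h$ with $\int_0^{1-h}\psi(u,\xi(u))\,du>1+5h$. Take a fine grid of regular values extending beyond $1-h$, and let $\bar u$ be the first grid point at or above $u$. If the mesh and $\varepsilon$ are small, then

$$\int_0^{1-h}\psi\big(u,\min\{1,\xi(\bar u)+2\varepsilon\}\big)\,du>1+4h.$$

By (2), some grid point has $x(v)>\xi(v)+2\varepsilon$. The upper bound of Lemma 2 completes the proof. □

## 4 The matrix B below the threshold

Assume $\alpha<\alpha_*$. Let $\mathcal D$ be the digraph on the rows with an arc $i\to j$ whenever $j\ne i$ is a row of $a(i)$. Its strong components are the diagonal blocks of the block triangular form of $B$. By genericity and Cramer's rule, the entry of $B^{-1}$ in position $(a(j),i)$ is nonzero exactly when $j$ is reachable from $i$.

### 4.1 Counting subgraphs

Choose $\rho$ with $\max\beta<\rho<1$. By continuity, there are an integer $\ell$ and an $\varepsilon>0$ such that, with $u_l=l/\ell$,

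$$(1-\xi(u_{l-1})+\varepsilon)\,\alpha u_l\,g''(\xi(u_l)+\varepsilon)<\rho,\qquad l=1,\dots,\ell.\tag{3}$$

Row $i$ has *level* $l$ if $u_{l-1}<T_i\le u_l$. By (M), levels do not increase along arcs.

We use the multivariate Mecke formula [14, Theorem 4.4]. It expresses an expected sum over tuples of distinct structural columns as an integral, against their Poisson intensity, in which those columns are added to an independent copy of $A$.

**Lemma 4** *Let $H=(V,E)$ be a digraph with $|V|\le\log^4m$, in which $b$ vertices have out-degree other than one. Let $\Lambda(H)$ be the number of maps $V\to\{1,\dots,\ell\}$ that do not increase along arcs. For large $m$, the expected number of injective arc-preserving maps $H\to\mathcal D$ is at most*

$$2\,\Lambda(H)\,C^b\rho^{|V|}m^{|V|-|E|},$$

*where $C$ does not depend on $H$.*

**Proof** Fix the levels. An embedding with image $Z$ uses a distinct structural column $a(i)$ for each image $i$ of a vertex with positive out-degree. Apply the Mecke formula to these columns, and let frozen sets refer to the matrix before they are added.

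If such a row $i$ has level $l$ in the enlarged matrix, then $i\notin F_{u_{l-1}}$. By (M) and (R), its column has label at most $u_l$ and lies inside $F^Z_{u_l}$.

Suppose that Lemma 3(a) holds at every $u_l$. There are then at most $(1-\xi(u_{l-1})+\varepsilon)m$ choices for $i$. Once all images are fixed, the column of a vertex with out-degree one must contain two prescribed rows. The intensity of admissible columns is at most

$$\alpha u_l\big(g''(\xi(u_l)+\varepsilon)+o(1)\big)/m.$$

By (3), this vertex contributes a factor of at most $\rho$. A vertex with out-degree $k\ne1$ contributes at most $Cm^{1-k}$. After enlarging $C$, the product is at most $C^b\rho^{|V|}m^{|V|-|E|}$.

The exceptional event of Lemma 3(a) contributes at most $C^{|V|}m^{|V|-|E|}e^{-\Omega(m)}$, which is smaller. Summing over the levels gives the result. □

### 4.2 Hyper-sparsity of the inverse

**Theorem 5** *In the model of Section 2, let $\alpha<\alpha_*$.*

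*(a) The diagonal blocks of $B$ of order greater than one have total order $O_P(1)$, and $B$ has an LU factorisation with $O_P(\log m)$ fill-in.*

*(b) Whp, every row and column of $B^{-1}$ has $O(\log m)$ nonzeros.*

*(c) The number of nonzeros of $B^{-1}$ satisfies*

$$\frac{\mathbb E\,\mathrm{nz}(B^{-1})}m\longrightarrow\int_0^1\exp\left(\int_y^1\frac{w(x)}{1-\beta(x)}\,dx\right)dy.\tag{4}$$

**Proof** A path on $k$ vertices has $\Lambda\le(k+1)^\ell$. For $k\le\log^4m$, the expected number of such paths in $\mathcal D$ is therefore at most

$$Cm(k+1)^\ell\rho^k.\tag{5}$$

So all paths have fewer than $\log^2m$ vertices, except with probability $m^{-\omega(1)}$. We discard this exception, which is negligible also in (4).

(a) Let $R$ be the set of rows from which a directed cycle can be reached. Each of them starts a path whose last vertex has an arc back into the path. On $k$ vertices there are at most $k$ such shapes, each with $|E|=|V|$ and $b=0$. Hence

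$$\mathbb E|R|\le\sum_k2k(k+1)^\ell\rho^k+o(1)=O(1).\tag{6}$$

All nontrivial blocks lie in $R$. In block upper triangular form, elimination only combines rows of the same block. Every row of $A$ has $O(\log m)$ nonzeros whp, so the fill-in is $O(|R|^2\log m)$.

(b) We use a tree expansion in the manner of [1]. Let $n_i$ be the number of rows reachable from $i$, and let $\nu=\lceil\log m\rceil$. Then $\sum_in_i^\nu$ counts tuples $(i,j_1,\dots,j_\nu)$ with every $j_s$ reachable from $i$.

Given a tuple, grow a tree from $i$. At stage $s$, take a path from $i$ to $j_s$ and add the part after its last visit to the current tree. Suppose this adds $k_s\ge0$ vertices, and put $k=\sum_sk_s$. There are at most $(k+1)^\nu$ choices of attachment points. The tree has at most $\log^4m$ vertices, $b\le2\nu+1$ and $\Lambda\le\ell\prod_s(k_s+1)^\ell$. The $k_s$, the attachment points and the embedding determine the tuple. By Lemma 4, the expected number of tuples is at most

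$$mC^\nu\sum_{k_1,\dots,k_\nu\ge0}(k+1)^\nu\prod_s(k_s+1)^\ell\rho^{k_s}\le m(C'\nu)^\nu.$$

Here we used $(k+1)^\nu\le(\nu/\sigma)^\nu e^{\sigma(k+1)}$, with $\sigma>0$ chosen so that $e^\sigma\rho<1$. Markov's inequality gives $\max_in_i\le e^2C'\nu$ whp. The same argument with trees directed towards the root bounds the rows of $B^{-1}$.

(c) Two different paths with the same ends form a digraph with $|E|\ge|V|$. For bounded lengths, Lemma 4 shows that there are $O(1)$ such pairs on average. Together with (5), this shows that the limit in (4) is $\sum_k\pi_k$, provided the expected number of paths with $k$ arcs is $(\pi_k+o(1))m$ for each $k$.

To find $\pi_k$, choose rows $i_0,\dots,i_k$ and add columns $a_0,\dots,a_{k-1}$, with $a_s$ containing $i_s$ and $i_{s+1}$. In the Mecke formula these choices have total mass $(1+o(1))m(\alpha g''(1))^k$. After normalisation, the labels are uniform and $a_s$ has $d$ rows with probability $p_dd(d-1)/g''(1)$. Up to an event of probability $o(1)$, the path rows and the remaining rows of the $a_s$ form a uniformly random tuple $Z$ of distinct rows.

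Let $T$ denote freezing times before the addition and $T'$ those after it. By Lemma 3(a), the $T_z$ for $z\in Z$ are asymptotically independent with distribution function $\xi$. The same lemma shows that seeding $Z\setminus\{z\}$ lowers $T_z$ by only $o(1)$ in probability. Hence (R) gives

$$T'_z\ge T_z-o(1)\quad\text{if $z$ is not matched to an added column.}\tag{7}$$

Define $t_k=T_{i_k}$ and

$$t_s=\max\big\{t_{s+1},\ \tau_{a_s},\ T_z\text{ for the rows }z\ne i_s,i_{s+1}\text{ of }a_s\big\}.$$

Clearly $T'_{i_s}\le\min\{t_s,T_{i_s}\}$. We claim that, up to probability $o(1)$, we have $a(i_s)=a_s$ for all $s<k$ if and only if $t_s<T_{i_s}$ for all $s<k$.

If $a(i_s)=a_s$ for all $s<k$, then (M) and (7) give $T_{i_s}\ge T'_{i_s}\ge t_s-o(1)$. Otherwise let $s$ be the first index with $a(i_s)\ne a_s$. Then $i_s$ is matched to no added column, so $t_s\ge T'_{i_s}\ge T_{i_s}-o(1)$. Near ties have vanishing probability, since $T_{i_s}$ is asymptotically independent of $t_s$ and $\xi$ is continuous. This proves the claim.

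Let $G_k(x)$ be the limiting mass per row of the configurations that satisfy these inequalities and have $\xi(t_0)\le x$. Then $\pi_k=G_k(1)$ and $G_0(x)=x$. Prefixing one column multiplies this cumulative mass by $w(x)$, and the new inequality holds with probability $1-\xi(t_0)$. Thus

$$G_{k+1}(x)=\int_0^x(1-y)\,d(wG_k)(y)=\beta(x)G_k(x)+\int_0^xwG_k\,dy.$$

The sum $G=\sum_kG_k$ converges uniformly by (5). The function $Y=(1-\beta)G$ then satisfies

$$Y(x)=x+\int_0^x\frac{wY}{1-\beta}\,dy.$$

Solving this linear equation and using $G(1)=Y(1)$ gives (4). □

If $\alpha_*$ is finite, the limit in (4) tends to infinity as $\alpha\uparrow\alpha_*$, because $1-\beta$ acquires a zero in $(0,1)$.

## 5 The cost of the preconditioned conjugate gradient method

We now drop genericity, which rarely holds in linear programs. For any basis, the eigenvalues of $P^{-1}K$ other than one are those of the pencil $(A\Theta A^T,B\Theta_BB^T)$, and none is less than one [2, Theorem 1 and its proof]. Suppose that PCG starts, as in [2], from a point satisfying the constraint rows. It is then equivalent to conjugate gradients on the null space of $A$, with the same non-unit eigenvalues [17, 22]. The energy norm of the error is the $K$-norm of [2], that is, the $\Theta^{-1}$-norm of the error in the primal direction.

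**Theorem 6** *Let $\alpha<\alpha_*$, with the pattern and order of Section 2 but arbitrary nonzero values. Assume exact arithmetic.*

*(a) Once the columns are sorted, the greedy basis can be identified and factorised in $O_P(m)$ operations.*

*(b) If all nonzeros are $\pm1$, then all but $O_P(1)$ eigenvalues of $P^{-1}K$ lie in $[1,C\log^3m]$. For $0<\epsilon<1$, PCG reduces the $K$-norm of the error by the factor $\epsilon$ in $O_P(m\log^{3/2}m\,\log(2/\epsilon))$ operations.*

*These bounds are uniform over all $\Theta$ with the given order.*

**Proof** Write $\tilde B$ for the greedy basis with the given values. Let $B$, $F_u$ and $R$ refer to the column and row sets obtained with generic values on the same pattern.

(a) Let $\mathcal G$ consist of the columns $a$ that are not inside $S_{\tau_a-}$. Peeled rows are frozen for all nonzero values, so $\mathcal G$ contains both $B$ and $\tilde B$. It also contains the triangular basis $B_0$ formed by the columns that peel the rows. One scan finds $\mathcal G$ and $B_0$ in $O(\mathrm{nz}(A))$ operations.

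By (M) and induction along the acyclic part of $\mathcal D$, we have $F_u\setminus S_u\subseteq R$. A column of $\mathcal G\setminus B$ with label $u$ meets $F_{u-}\setminus S_{u-}$. At most $|R|$ slacks do this, and structural columns do so at rate at most $\alpha g'(1)|F_{u-}\setminus S_{u-}|$. By (6), the surplus $k=|\mathcal G|-m$ has bounded expectation.

Now $k$ solves with $B_0$ give a basis of the null space of $\mathcal G$. A column of $\mathcal G$ is rejected exactly when it is the last nonzero position of some null vector. Elimination on the $k$ null vectors finds these positions in $O(k^2(m+k))$ operations. Finally, $\tilde B$ shares at least $m-k$ columns with $B_0$. Pivoting first on the corresponding triangular submatrix factorises it in $O((k+1)m+k^3)$ operations.

(b) Form $B_1$ from $B$ by replacing $a(i)$ with $e_i$ for each $i\in R$. Give the new columns the weight $\max_j\theta_j$, and let $\Theta_1$ hold the weights of $B_1$. This matrix is permuted triangular. Each entry of its inverse is bounded in modulus by a number of directed paths in $\mathcal D$ with given ends.

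By Theorem 5(b), whp the rows reachable from any given row span, with their matched columns, a connected subgraph on $O(\log m)$ vertices in the bipartite graph of $A$. Choosing a spanning tree and then further edges shows that the expected number of connected subgraphs with $v$ vertices and $v-1+s$ edges is at most $mC^v(Cv^2/m)^s$. For a large constant $s$, whp there are none with $v=O(\log m)$.

Our subgraphs thus have cycle spaces of dimension less than $s$, and at most $2^s$ paths between any two vertices. With Theorem 5(b), this shows that $\|B_1^{-1}\|_1$ and $\|B_1^{-1}\|_\infty$ are $O(\log m)$. Also $\|A\|_1\|A\|_\infty=O(\log m)$ whp.

Let $N$ hold the columns outside $B$. Each such column $a$ lies inside $F_{\tau_a-}$. By (M), $B_1^{-1}a$ involves only columns of weight at least $\theta_a$. Therefore $W_1=\Theta_1^{-1/2}B_1^{-1}N\Theta_N^{1/2}$ is bounded entrywise by $|B_1^{-1}N|$, and

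$$\|W_1\|_2^2\le\|W_1\|_1\|W_1\|_\infty=O(\log^3m).$$

Let $y$ be orthogonal to the at most $2|R|+2k$ columns in which $B_1$, $B$ and $\tilde B$ differ. Then

$$y^TA\Theta A^Ty=y^T(B_1\Theta_1B_1^T+N\Theta_NN^T)y\le(1+\|W_1\|_2^2)\,y^T\tilde B\Theta_{\tilde B}\tilde B^Ty.$$

The Courant–Fischer theorem gives the eigenvalue bound. If all but $j$ eigenvalues lie in $[1,\kappa]$ and the others are larger, conjugate gradients needs at most $j+\lceil\frac12\sqrt\kappa\log(2/\epsilon)\rceil$ iterations [3]. By (a), each iteration costs $O_P(m)$. □

## 6 The matrix B above the threshold

For a nonsingular matrix and a row set $X$, define

$$\operatorname{def}(X)=|X|-\#\{\text{columns inside }X\}.$$

This function is nonnegative and submodular. We first show that sparse factors force it to be small on sets of intermediate size. The argument allows independent row and column permutations, and it counts only entries that are nonzero after cancellation.

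**Lemma 7** *Let $M$ be a nonsingular matrix whose square submatrices are nonsingular whenever they have a perfect matching. Let $D$ be a row set and let $1\le s\le t<|D|$ be integers. Suppose that $\operatorname{def}(X)>2s$ whenever $t<|X\cap D|\le3t$. Then, in every LU factorisation of a permutation of $M$, the factor $L$ has more than $s^2$ nonzeros.*

**Proof** Number rows and columns in pivot order. The leading $k\times k$ submatrix $M_k$ is nonsingular. Write $\operatorname{def}_k$ for its deficiency function.

Fix a perfect matching of $M_{k-1}$. Let $Y_k^-$ be the set of its rows reachable from column $k$ by alternating paths, and put $Y_k=Y_k^-\cup\{k\}$. Let $J_k$ consist of column $k$ and the columns matched to $Y_k^-$. Then

$$\operatorname{def}_{k-1}(Y_k^-)=\operatorname{def}_k(Y_k)=0,$$

and the columns of $M_k$ inside $Y_k$ are exactly those of $J_k$. If a row $i\ge k$ meets a column of $J_k$, an augmenting path matches rows $1,\dots,k-1,i$ with columns $1,\dots,k$. The corresponding minor is nonzero, so $L_{ik}\ne0$.

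An *$r$-chain* for $M_k$ is an increasing sequence of sets $X_j$ from $\emptyset$ to $\{1,\dots,k\}$, with $\operatorname{def}_k(X_j)\le r$ and at most $t$ rows of $D$ in each increment. Call step $k$ *large* if $|Y_k\cap D|>t$.

Suppose that $(X_j)$ is an $r$-chain for $M_{k-1}$. The sets $X_j\cup\{k\}$, preceded by $\emptyset$, form an $(r+1)$-chain for $M_k$. If step $k$ is not large, the sets $X_j\cup Y_k$, preceded by $\emptyset$, form an $r$-chain, because

$$\operatorname{def}_k(X_j\cup Y_k)\le\operatorname{def}_{k-1}(X_j\cup Y_k^-)\le\operatorname{def}_{k-1}(X_j).$$

Thus $M_k$ has an $r$-chain with $r$ equal to the number of large steps up to $k$. Any chain for $M$ has a member with $t<|X\cap D|\le2t$, so there are more than $2s$ large steps.

Let $k$ be one of the first $s$ large steps. Intersect an $s$-chain for $M_k$ with $Y_k$. By submodularity, we obtain $X\subseteq Y_k$ with $\operatorname{def}_k(X)\le s$ and $t<|X\cap D|\le2t$. Let $Q$ be the support of column $k$ of $L$. The columns of $M_k$ inside $X$ belong to $J_k$, so as columns of $M$ they lie inside $X\cup Q$. Hence $\operatorname{def}(X\cup Q)\le s+|Q|$. If $|Q|\le s$, the set $X\cup Q$ contradicts the hypothesis. So $s$ columns of $L$ each have more than $s$ nonzeros. □

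The next lemma shows that where peeling stops, it stops by a linear margin. For $Y$ disjoint from $S_v$, let $c(Y)$ count the columns with label at most $v$ that lie inside $S_v\cup Y$ and meet $Y$.

**Lemma 8** *Let $v$ be regular. For every sufficiently small $\eta>0$ there is $\gamma>0$ such that, whp, $c(Y)\le|Y|-\gamma m$ for all $Y$ disjoint from $S_v$ with $\eta m\le|Y|\le3\eta m$.*

**Proof** Consider only columns with label at most $v$, and condition on $S_v=S$. By Lemma 2 we may assume $|S|=(\xi(v)+o(1))m$. No column has exactly one row outside $S$. Columns with at least two rows outside $S$ keep their Poisson law, since the conditioning event does not depend on them [6, Lemma 3.2].

The columns with exactly two rows outside $S$ form a random multigraph on the remaining rows. Its mean degree tends to $\beta(\xi(v))<1$. For such a subcritical graph, whp the cycle space has dimension $o(m)$ and the sixth powers of the component sizes sum to $O(m)$ [9, 12]. Condition on a graph with these properties. By Hölder's inequality, any $k=zm$ components contain at most $Cz^{5/6}m$ rows. Thus a set $Y$ as in the statement meets $k$ components, where $z_0m\le k\le3\eta m$ and $z_0=(\eta/C)^{6/5}$.

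Call a column *long* if it has at least three rows outside $S$. The number of long columns inside the union of $S$ and $k$ given components is Poisson with mean at most $Cz^{5/2}m$. The probability that it reaches $3k/4$ for some choice of $k$ components is at most

$$(e/z)^k\,(Cz^{3/2})^{3k/4}=(C'z^{1/8})^k.$$

For small $\eta$ this is at most $2^{-k}$, and the sum over $k\ge z_0m$ tends to zero.

At most $|Y|-k+o(m)$ edges of the multigraph lie within $Y$. Hence, whp, $c(Y)\le|Y|-k/4+o(m)$ for all such $Y$. Take $\gamma=z_0/5$. □

**Theorem 9** *In the model of Section 2, let $\alpha>\alpha_*$. There is $\delta>0$ such that the following hold whp.*

*(a) For every LU factorisation of a row and column permutation of $B$, we have $\mathrm{nz}(L)\ge\delta m^2$.*

*(b) Let $B'$ be any basis of $A$ with a factorisation in which $\mathrm{nz}(L)<\delta m^2$, and build $P$ from $B'$. If $A$ is fixed and $\Theta$ is replaced by $\Theta^\lambda$, then at least $\delta m$ eigenvalues of $P^{-1}K$ tend to infinity as $\lambda\to\infty$.*

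**Proof** Take $\varepsilon$ and the regular values from Lemma 3(b). Choose $\gamma\le\eta<\varepsilon$ so that Lemma 8 applies at all of them. Whp one of these values $v$ has $D=F_v\setminus S_v$ of size at least $\varepsilon m$. Call a column *early* if its label is at most $v$, and *late* otherwise. Let $r$ be the rank of the early columns.

Consider any basis with at least $r-\gamma m/2$ early columns. By Lemma 1, exactly $r-|F_v|$ early columns of $A$ are not inside $F_v$. If the basis has $j$ late columns inside $F_v$, it follows that

$$\operatorname{def}(F_v)+j\le\gamma m/2.$$

Let $X$ be a row set and put $Y=X\cap D$. At most $|X\cap S_v|+c(Y)+j$ basis columns lie inside $X\cap F_v$. If $\eta m\le|Y|\le3\eta m$, submodularity and Lemma 8 give

$$\operatorname{def}(X)\ge\operatorname{def}(X\cap F_v)-\operatorname{def}(F_v)\ge|Y|-c(Y)-\gamma m/2\ge\gamma m/2.$$

Lemma 7, with $t=\lfloor\eta m\rfloor$ and $s=\lfloor\gamma m/5\rfloor$, yields $\mathrm{nz}(L)\ge\delta m^2$ for $\delta=\gamma^2/36$ and large $m$. The greedy basis has $r$ early columns, which proves (a).

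A basis $B'$ as in (b) must have fewer than $r-\gamma m/2$ early columns. Their orthogonal complement within the span of all early columns has dimension greater than $\gamma m/2\ge\delta m$. Let $\theta_+$ be the smallest early weight and $\theta_-<\theta_+$ the largest late weight. For unit vectors $y$ in this complement,

$$y^TA\Theta^\lambda A^Ty\ge c_1\theta_+^\lambda,\qquad y^TB'\Theta_{B'}^\lambda B'^Ty\le c_2\theta_-^\lambda,$$

with $c_1,c_2>0$ independent of $\lambda$ and $y$. The Courant–Fischer theorem gives (b). □

For the greedy basis the spectrum stays bounded as $\lambda\to\infty$ [19]. Above the threshold, therefore, no basis combines this property with sparse LU factors.

## 7 Comparison with the Cholesky factorisation

We count the entries of the Cholesky factor symbolically, as sparse codes do. For graphs, the following result is a consequence of the linear treewidth theorem of Lee, Lee and Oum [15]. We include a proof for general column counts.

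**Proposition 10** *If $\alpha<\alpha_0$, the Cholesky factor of $A\Theta A^T$ has $O_P(m)$ entries for every ordering. If $\alpha>\alpha_0$, then whp every ordering gives $\Omega(m^2)$ entries and requires $\Omega(m^3)$ operations.*

**Proof** Let $\Gamma$ be the graph that joins rows sharing a column. For $\alpha<\alpha_0$, counting paths bounds the expected size of the component of a given row by $\sum_k(\alpha g''(1))^k<\infty$. Fill-in stays within components, which gives the first claim.

Let $\alpha g''(1)>1$, fix a small $\sigma>0$, and delete a given set of at most $\delta m$ rows, where $\delta\le\sigma$. Explore the remaining graph one row at a time, completing each component before starting another. Columns through the current row whose other rows are undiscovered have not yet been inspected. As long as at most $3\sigma m$ rows are deleted or discovered, the number of new neighbours therefore stochastically dominates a fixed bounded variable with mean greater than $1+2\sigma$.

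Suppose that all components have at most $\sigma^2m$ rows. Then the first $\lfloor\sigma m\rfloor$ steps discover at most $(\sigma+\sigma^2)m$ rows, and the domination holds throughout. By Hoeffding's inequality this has probability at most $e^{-cm}$, with $c>0$ independent of $\delta$. For small $\delta$, a union bound shows that whp no deletion of $\delta m$ rows leaves only such components.

The filled graph is chordal, so it has a tree decomposition into cliques. Deleting at most $\sigma^{-2}$ of these cliques leaves components of at most $\sigma^2m$ rows. Some clique therefore has more than $\delta\sigma^2m$ rows, which gives both lower bounds. □

Theorems 5 and 9 and Proposition 10 establish the table in the introduction.

To evaluate $\alpha_*$, write $q(x)=Q(t(x),x)$, where

$$Q(t,x)=\frac{1-(1-x)e^{tg'(x)}}t,\qquad t(x)=\frac1{(1-x)g''(x)}.$$

We have $\partial_xQ=0$ at $t=t(x)$, and $\partial_tQ<0$ where $Q>0$. A positive maximum of $q$ thus occurs at a critical point of $(1-x)g''(x)$. If every structural column has $d\ge3$ nonzeros, this gives

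$$\alpha_*=\frac1{d\,y^{d-2}\,(1-(1-y)e^y)},\qquad y=\frac{d-2}{d-1}.$$

| $d$ | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| $\alpha_0$ | $1/2$ | $1/6$ | $1/12$ | $1/20$ |
| $\alpha_*$ | $\infty$ | $3.796$ | $1.604$ | $1.007$ |

Now suppose that a fraction $p$ of the structural columns have three nonzeros and the rest have two. For $p\le1/4$, the function $(1-x)g''(x)$ has no critical point in $(0,1)$, so $\alpha_*=\infty$. For $p>1/4$, the expansion $q(x)=(4p-1)x^2+O(x^3)$ shows that $\alpha_*$ is finite. The value $1/4$ agrees with the boundary of the "graph-like" class in [6]. A random generalised network can therefore have a third nonzero in a quarter of its columns and keep a hyper-sparse greedy basis at every fixed density.

## 8 Conclusions

For random sparse matrices with slacks, generic values and an independent random column order, we have determined when the greedy basis is cheap to factorise. Below the density (1) it is almost triangular, and its inverse has a linear number of nonzeros with mean given by (4). Above that density every pivot sequence produces quadratic fill-in. The basis saves a factor of order $m$ over Cholesky factorisation between $\alpha_0$ and $\alpha_*$, and a bounded factor below $\alpha_0$ or above $\alpha_*$.

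We have not treated the two critical densities or the effect of rounding errors. The results also concern an iterate whose order is independent of $A$. When a fixed linear program is solved, the order generally depends on $A$, and it remains open whether a similar threshold holds along its whole central path.
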